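# Efficient Optimal PAC Learning without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Høgsgaard (2025) gave an optimal PAC learner for the realizable setting that runs an empirical risk minimizer (ERM) on only $550d$ examples at a time, where $d$ is the VC-dimension. We remove the realizability assumption and determine what short ERM calls cost in accuracy. Let $\tau$ be the best error in the class and $m$ the number of examples. For every $s\ge550d$, we give a learner whose calls have length at most $s$ and whose error, with probability $1-\delta$, is
$$\tau+O\left(\tau\sqrt{\frac ds}+\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right).$$
The last two terms are the optimal statistical rate. We show that the term $\tau\sqrt{d/s}$ is necessary for black-box learners whenever the number and length of the calls are subexponential in $d$. For $\tau=0$ and $s=550d$, we recover Høgsgaard's theorem with a training complexity smaller by a factor $\ln(m/\delta)$.

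## 1 Introduction

In the PAC model (Vapnik and Chervonenkis, 1974; Valiant, 1984), a learner sees independent labelled examples and must predict the label of a new one. We study the agnostic version, which assumes nothing about the labels.

**Definition 1.** Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $d$, with $d\ge1$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$. The error of a classifier $f$ is $L(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. We put $\tau=\inf_{h\in\mathcal H}L(h)$, and call $\mathcal D$ realizable if some $h\in\mathcal H$ has error zero.

Throughout, $m$ is the number of examples, $\delta$ is the failure probability, and
$$\Lambda=d+\ln(1/\delta),\qquad \ell=\ln\frac{3+m/\Lambda}{\delta}.$$

In the realizable setting the optimal error is $\Theta(\Lambda/m)$. It is attained by the learner of Hanneke (2016), by bagging (Larsen, 2023), and by a majority of three ERMs (Rawal and Zhivotovskiy, 2026). In the agnostic setting, with $\tau$ bounded away from $1/2$, the optimal error is
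$$\tau+\Theta\big(\sqrt{\tau\Lambda/m}+\Lambda/m\big).\tag{1}$$
The lower bound goes back to Devroye, Györfi and Lugosi (1996). Hanneke, Larsen and Zhivotovskiy (2024) matched it up to a polylogarithmic factor on the last term, and Asilis, Høgsgaard and Velegkas (2025) up to a constant factor on the leading $\tau$. Mathiasen, Qian and Zhivotovskiy (2026) proved (1) with a learner that orients a Boolean cube.

Those of the above learners that use an ERM run it on $\Theta(m)$ examples, which is expensive if its running time grows quickly with the input. Høgsgaard (2025) showed that, in the realizable setting, inputs of length $550d$ suffice. This leaves two questions.

1. What error can be reached with ERM calls of length $s$ when the labels are arbitrary?
2. How long must the calls be in order to reach (1)?

We use Høgsgaard's cost model, in which reading a number and elementary operations on real numbers have unit cost. Given a labelled sequence, the ERM returns some $h\in\mathcal H$ with the fewest mistakes on it. We write $U_T(s)$ for its worst-case cost on inputs of length at most $s$, and $U_I\ge1$ for the worst-case cost of evaluating one of its outputs at a point. The *training complexity* of a learner is the cost of building its classifier. The *inference complexity* is the cost of evaluating that classifier once.

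In this notation, Høgsgaard's learner has error $O(\Lambda/m)$ on realizable distributions, inference complexity $O(\ell)U_I$, and training complexity
$$O\big(\ell\ln(m/\delta)\big)\cdot\big(U_T(550d)+mU_I+d\ln m\big).$$

**Theorem 1 (Informal statement of Theorem 3).** For every $s\ge550d$ there is a learner that calls the ERM only on sequences of at most $s$ training examples and has the following guarantee. For every $\mathcal D$, with probability at least $1-\delta$, its error is
$$\tau+O\big(\tau\sqrt{d/s}+\sqrt{\tau\Lambda/m}+\Lambda/m\big).$$
With $k=\min\{\sqrt{s/d},\,1+\sqrt{\tau m/\Lambda}\}$, it makes $O(k\ell)$ calls, has training complexity $O(k\ell)(U_T(s)+mU_I)$, and has inference complexity $O(k\ell)U_I$. It is not told $\tau$.

Both the extra error term and the factor $\sqrt{s/d}$ in the number of calls are needed.

**Theorem 2 (Informal statement of Theorem 4).** Suppose a learner accesses $\mathcal H$ only through $Q$ ERM calls of length at most $s$.

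- (a) If $d$ is large and $s,Q,\ln m\le e^{d/10}$, its worst-case error is $\tau+\Omega(\tau\sqrt{d/s})$.
- (b) If $\tau\le1/(4s)$, its worst-case error is $\tau+\Omega(\tau/Q)$, however large $m$ is.

In the range of (a), these theorems and (1) answer the first question up to constant factors. They also answer the second. Calls of length $O(d+\tau m)$ suffice for (1). For constant $\delta$ and $\tau m\gg d$, length $\Omega(\tau m)$ is necessary in that range. So a call must be about as long as the number of training examples that the best hypothesis gets wrong.

**The realizable case.** For $\tau=0$ and $s=550d$, Theorem 1 has the error and inference complexity of Høgsgaard's theorem. Its training complexity is $O(\ell)(U_T(550d)+mU_I)$, which saves a factor $\ln(m/\delta)$. On realizable distributions every call is realizable, so the oracle is the same as his.

**Exhaustive search.** Suppose the ERM enumerates the labellings that $\mathcal H$ induces on its input, so that $U_T(s)=(s/d)^{O(d)}$, and suppose $U_I=O(1)$. For $0<\alpha\le1$, take $s=\Theta(d/\alpha^2)$. Theorem 1 gives error $(1+\alpha)\tau+O(\Lambda/(\alpha m))$ in time $(2/\alpha)^{O(d)}\ell+O(m\ell/\alpha)$. A single call on the whole sample may cost $(m/d)^{\Omega(d)}$.

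## 2 High-level proof sketch

We first find a classifier $f$ with error $O(\tau+\Lambda/m)$, using calls of length $550d$. Let $\rho$ be a constant-factor estimate of this error. A best hypothesis differs from $f$ on an unknown set $A^*$, and we look for a set on which flipping $f$ helps almost as much as flipping it on $A^*$. We aim to lose only $O(\rho/K)$, where $K$ is of order $\min\{\sqrt{s/d},\sqrt{\rho m/\Lambda}\}$.

If we knew a region of probability $O(\rho)$ containing $A^*$, an ERM call on $O(dK^2)$ examples from that region would be enough. We instead build a sequence of such regions, in phases $j=1,2,4,\dots,K$.

1. **Cover.** Find a new region $R_j$ of probability $O(\rho)$, such that the mistakes of $f$ in the still uncovered part of $A^*$ have probability at most $\rho/(2j)$.
2. **Fit.** Use the ERM inside $R_j$ to decide where to flip $f$.

Cover works as long as flipping the uncovered part of $A^*$ would still help. Once it would not, we can stop, and a validation sample chooses when. Until then $A^*\cap R_j$ has probability $O(\rho/j)$. This lets Fit lose only $O(\rho/(Kj^{1/3}))$, and these losses sum to $O(\rho/K)$.

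## 3 Previous work and detailed proof sketch

### 3.1 Previous work

**Approach of Høgsgaard (2025).** As in Moran and Yehudayoff (2016), an ERM on $O(d)$ resampled examples serves as a weak learner. Each answer is checked on the sample, and boosting produces votes with a constant margin. A Rademacher bound under conditional distributions then drives a version of Hanneke's recursion. We keep the checked short calls and the Rademacher bound.

**Approach of Rawal and Zhivotovskiy (2026).** Building on Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024), they bound the moments of the overlap of two independent error sets by conditioning on one test point at a time. Our Lemma 7 adapts their argument to votes with nonzero empirical loss. Majorities of independently boosted votes were analysed earlier by Høgsgaard, Larsen and Mathiasen (2024).

**Approach of Hanneke, Larsen and Zhivotovskiy (2024).** They split off a region of the input space and run the ERM separately on the parts. We borrow this idea, although our regions are built differently.

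**Agnostic boosting.** Suppose a weak learner always comes within $\beta$ of the best error. Improving on Gavinsky (2003), Feldman (2010) boosts it to error $\tau/(1-2\beta)+\varepsilon$ with polynomially many calls and examples. Gavinsky showed that this accuracy is optimal for an abstract weak learner. With $\beta=O(\sqrt{d/s})$, Feldman's result already gives the term $\tau\sqrt{d/s}$ in the limit $m\to\infty$. Theorem 1 obtains it together with the optimal statistical terms and a number of calls logarithmic in $m$. Theorem 2 applies to exact ERMs of VC classes.

Our weight updates use the capping idea of smooth boosting (Domingo and Watanabe, 2000; Servedio, 2003). Analysing a vote through a random subset of its voters goes back to Schapire, Freund, Bartlett and Lee (1998).

### 3.2 Detailed proof sketch

The main work is in Cover. It repeatedly asks the ERM for a set that contains many uncovered mistakes of $f$ and little weight of correctly classified examples. A point enters the region once it lies in more than $M/2$ accepted sets, where $M=\Theta(\ln(2/\rho))$. We call this process a *sweep*. In phase $j$, a sweep accepts $O(jM)$ sets. Two kinds of overfitting must be controlled.

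First, the region may contain few training examples and yet have large probability. Uniform convergence loses a factor $\ln(1/\rho)$ here. We remove it by intersecting five independent runs.

Second, the region may cover the sampled mistakes in $A^*$ without covering the true ones. It behaves like a union of $O(j)$ sets, and in the last phases we have only about $\Lambda j^2$ sampled mistakes. Uniform convergence then gives accuracy $O(\ln(j)/j)$, while we need a small multiple of $1/j$. We therefore run a second sweep on fresh mistakes, with the average weights of the first sweep as an added penalty. Those weights certify that little remains to be covered. The second sweep then behaves like a union of only $O(\sqrt j)$ sets, for which uniform convergence is accurate enough.

**Use of randomness and limitations.** We count drawing a uniform real number as one operation. The learner is given $d$ and $\delta$. Its training complexity retains one logarithmic factor, and we do not claim that this factor is necessary. The lower bounds hold only in the stated ranges, and only for learners that use $\mathcal H$ as a black box.

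**Structure of the paper.** Section 4 collects standard tools. Section 5 derives the main theorem from three lemmas. Section 6 proves the bound on independent runs, and Section 7 proves the three lemmas. Section 8 contains the lower bounds.

## 4 Notation and Preliminaries

We take $\mathcal X$ and $\mathcal H$ countable to avoid measurability issues. The letter $C$ denotes a universal constant that may change between occurrences. Fix $h^*\in\mathcal H$ with $L(h^*)\le\tau+1/m$, and write $L_S$ for the empirical error on $S$.

For a measure $\alpha$ and a function $u$, put $\alpha(u)=\int u\,d\alpha$. A measure on examples is applied to subsets of $\mathcal X$ through the first coordinate.

Given a finite measure on the training examples, a *call on this measure* draws i.i.d. examples from its normalization and passes them to the ERM. If the measure is zero, any hypothesis obtained earlier serves as the answer. The alias method (Vose, 1991) makes $O(m)$ such draws in $O(m)$ operations.

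Below, $P$ is a distribution, $P_n$ is the empirical measure of $n$ independent draws from $P$, and $\mathcal G$ is a family of sets with growth function $\Pi$. If $\mathcal G$ has VC-dimension at most $d$, Sauer's lemma gives $\Pi(n)\le(en/a)^a$ for all real $d\le a\le n$.

**Lemma 1** (Vapnik and Chervonenkis, 1974; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Each of the statements
$$\forall A\in\mathcal G:\ P(A)-P_n(A)\le\varepsilon\sqrt{P(A)},\qquad \forall A\in\mathcal G:\ P_n(A)-P(A)\le\varepsilon\sqrt{P_n(A)}$$
fails with probability at most $4\Pi(2n)e^{-n\varepsilon^2/4}$. They imply $P(A)\le2P_n(A)+\varepsilon^2$ and $P_n(A)\le2P(A)+\varepsilon^2$, respectively.

**Lemma 2** (Li, Long and Srinivasan, 2001). Let $\mathcal G$ have VC-dimension at most $d$, and let all its members lie in a fixed set $E$ with $P(E)\le p$. Let $0<\eta\le1$ and $0<\nu\le\min\{p,1\}$. If
$$n\ge C\,\frac{d\ln(2p/\nu)+\ln(1/\delta)}{\eta^2\nu},$$
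then with probability at least $1-\delta$, every $A\in\mathcal G$ has $|P_n(A)-P(A)|\le\eta(P(A)+\nu)$.

The cited theorem is the case $p=1$, which also covers $p>1$. For $p<1$, enlarge $E$ to probability exactly $p$, using an auxiliary uniform coordinate to split atoms. By a Chernoff bound, the number of draws in $E$ is within a factor $1\pm\eta/4$ of $np$, except with probability $\delta/2$. Then apply the cited theorem to $P(\cdot\mid E)$ with parameters $\eta/4$, $\nu/p$ and $\delta/2$.

A *vote over $\mathcal G$* is a finite sum $\sum_ia_i1_{A_i}$ with $A_i\in\mathcal G$, $a_i\ge0$ and $\sum_ia_i\le1$.

**Lemma 3.**

- (a) (Dudley, 1978; Ledoux and Talagrand, 1991.) Let $\mathcal G$ have VC-dimension at most $d$, and let $\phi$ be $(1/\gamma)$-Lipschitz. For any points $z_1,\dots,z_r$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_g\sum_i\sigma_i\phi(g(z_i))\le C\sqrt{dr}/\gamma$, where $g$ ranges over the votes over $\mathcal G$.
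- (b) (Bousquet, 2002.) For a class of $[0,1]$-valued functions $\psi$ with variances at most $v$, put $\Delta=\sup_\psi(P(\psi)-P_n(\psi))$. For every $u>0$, with probability at least $1-e^{-u}$, we have $\Delta\le2\mathbb E\Delta+C(\sqrt{vu/n}+u/n)$.

## 5 Efficient Optimal Agnostic PAC Learner

We may assume that $m/\Lambda$ exceeds a large constant, since otherwise a constant classifier meets the error bound. Put $n=\lfloor m/5\rfloor$. The learner uses three subroutines, which are defined and analysed in Section 7.

**Lemma 4 (Start).** Start uses $n$ examples and $O(\ell)$ calls of length $550d$. It returns a classifier $f$ that combines $O(\ell)$ hypotheses. With probability $1-O(\delta)$, we have $L(f)\le C(\tau+\Lambda/m)$.

For the other two lemmas, fix a classifier $f$, a number $\rho$ and a power of two $K$ with
$$\rho/4\le L(f)\le\rho\le1,\qquad1\le K\le c_0\min\big\{\sqrt{s/d},\sqrt{\rho m/\Lambda}\big\}.\tag{2}$$
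Here $c_0$ is a sufficiently small universal constant. The constants in the lemmas do not depend on it.

Call an example $(x,y)$ *missed* if $y\ne f(x)$, and *fitted* otherwise. For $A\subseteq\mathcal X$, define
$$D^+(A)=\frac{\Pr[x\in A,\ y\ne f(x)]}\rho,\qquad D^-(A)=\frac{\Pr[x\in A,\ y=f(x)]}\rho,\qquad\Gamma=D^+-D^-.$$
Note that $D^+(\mathcal X)\le1$. If $f_A$ denotes $f$ with its sign flipped on $A$, then
$$L(f_A)=L(f)-\rho\,\Gamma(A).\tag{3}$$
Put $A_h=\{x:h(x)\ne f(x)\}$ and $A^*=A_{h^*}$. On any sequence, the ERM returns an $h$ that maximizes the number of missed examples in $A_h$ minus the number of fitted examples in $A_h$.

**Lemma 5 (Cover).** Fix $Y\subseteq\mathcal X$ and $j\in\{1,2,4,\dots,K\}$, and put $Z=A^*\cap Y$. Cover$(Y,j)$ uses $O(jK\Lambda/\rho)$ fresh examples and $O(j\ell+\ln(K/\delta))$ calls of length $O(dK^2)$. It returns a set $R\subseteq Y$, determined within $Y$ by $f$ and $O(j\ell)$ hypotheses. With probability $1-O(\delta j/K)$:

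- (a) $D^-(R)\le C_1$, for a universal constant $C_1$;
- (b) if $D^-(Z)\le1/j$, then $D^+(Z\setminus R)\le1/(2j)$.

**Lemma 6 (Fit).** Fix $R\subseteq\mathcal X$ and $j\in\{1,2,4,\dots,K\}$. Fit$(R,j)$ uses $n$ examples and $O(\ln(2j/\delta))$ calls of length $O(dK^2)$. It returns a set $B=A_h\cap R$. If $D^-(R)\le C_1$ and $D^\pm(A^*\cap R)\le1/j$, then with probability $1-O(\delta/j)$,
$$\Gamma(B)\ge\Gamma(A^*\cap R)-\frac{C}{Kj^{1/3}}.$$

**Algorithm 1 (The learner).**

1. Split the sample into blocks $S_1,\dots,S_5$ of length $n$. Let $f=\text{Start}(S_1)$.
2. Put $\rho=\min\{1,2L_{S_2}(f)\}$ and $K_0=c_0\min\{\sqrt{s/d},\sqrt{\rho m/\Lambda}\}$. If $K_0<1$, return $f$. Otherwise let $K$ be the largest power of two not exceeding $K_0$.
3. Put $Y_1=\mathcal X$ and $E_1=\emptyset$. For $j=1,2,4,\dots,K$:
   - compute $R_j=\text{Cover}(Y_j,j)$ from unused examples of $S_3$;
   - compute $B_j=\text{Fit}(R_j,j)$ from $S_4$;
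   - put $Y_{2j}=Y_j\setminus R_j$ and $E_{2j}=E_j\cup B_j$.
4. Among $f_{E_1},f_{E_2},f_{E_4},\dots,f_{E_{2K}}$, return one with the fewest mistakes on $S_5$.

The runs of Cover use $O(K^2\Lambda/\rho)=O(c_0^2m)$ examples in total, and the calls in step 3 have length $O(c_0^2s)$. So for small $c_0$, the block $S_3$ is long enough and no call exceeds length $s$.

**Theorem 3.** Let $0<\delta<1$ and $s\ge550d$, and put $k=\min\{\sqrt{s/d},1+\sqrt{\tau m/\Lambda}\}$. Run Algorithm 1 with $\delta$ divided by a suitable universal constant. For every class of VC-dimension at most $d$, every ERM and every $\mathcal D$, all calls consist of at most $s$ training examples with their given labels. With probability at least $1-\delta$:

- the output $\hat f$ satisfies $L(\hat f)\le\tau+C\big(\tau\sqrt{d/s}+\sqrt{\tau\Lambda/m}+\Lambda/m\big)$;
- there are $O(k\ell)$ calls, each of length $O(dk^2)$, which is $O(d+\tau m)$;
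- the training complexity is $O(k\ell)(U_T(s)+mU_I)$ and the inference complexity is $O(k\ell)U_I$.

*Proof.* Dividing $\delta$ by a constant changes $\Lambda$ and $\ell$ by constant factors. It therefore suffices to obtain failure probability $O(\delta)$.

*Steps 1 and 2.* By Lemma 4 and a Chernoff bound, we may assume that $L(f)\le C(\tau+\Lambda/m)$ and
$$|L_{S_2}(f)-L(f)|\le L(f)/4+C\Lambda/m.\tag{4}$$
Hence $\rho=O(\tau+\Lambda/m)$ and $L(f)\le\rho+O(\Lambda/m)$.

Suppose $K_0<1$. Then $\sqrt{d/s}>c_0$ or $\rho<\Lambda/(c_0^2m)$. In both cases $L(f)=O(\tau\sqrt{d/s}+\Lambda/m)$, which gives the error bound.

Suppose instead $K_0\ge1$. For small $c_0$, the last term in (4) is at most $L_{S_2}(f)/4$. Then $\frac35L_{S_2}(f)\le L(f)\le\frac53L_{S_2}(f)$, so (2) holds.

*Step 3.* The regions $R_j$ do not depend on $S_4$. The failure probabilities in Lemmas 5 and 6 sum to $O(\delta)$, so we may assume that neither lemma fails in any phase.

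Put $Z_j=A^*\cap Y_j$. Let $J$ be the first index with $\Gamma(Z_J)\le0$, or $J=2K$ if there is none. We claim that $D^+(Z_j)\le1/j$ for all $j\le J$. This is clear for $j=1$. If it holds for some $j<J$, then $D^-(Z_j)<D^+(Z_j)\le1/j$, and Lemma 5(b) gives the claim for $2j$.

It follows that $\Gamma(Z_J)\le1/(2K)$. Since $A^*\cap R_j\subseteq Z_j$, it also follows that Lemma 6 applies for every $j<J$. The set $A^*$ is the disjoint union of $Z_J$ and the sets $A^*\cap R_j$ with $j<J$. Summing over powers of two, we obtain
$$\Gamma(E_J)=\sum_{j<J}\Gamma(B_j)\ge\Gamma(A^*)-\frac1{2K}-\sum_{j<J}\frac C{Kj^{1/3}}\ge\Gamma(A^*)-\frac CK.\tag{5}$$

*Step 4.* Let $\hat D^\pm$ and $\hat\Gamma$ be the empirical versions of $D^\pm$ and $\Gamma$ on $S_5$. The algorithm picks a set $E_j$ that maximizes $\hat\Gamma$. Call $E_j$ *small* if $D^-(E_j)\le4$.

The small sets form a chain, so they have VC-dimension at most one, and they lie in a set of probability at most $5\rho$. Apply Lemma 2 with $\nu=\rho$ and $\eta=1/K$, once to missed and once to fitted examples. With probability $1-O(\delta)$, we get $|\hat\Gamma-\Gamma|\le7/K$ on all small sets.

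By Chernoff bounds, with probability $1-O(\delta)$ we also have $\hat D^+(\mathcal X)\le2$, and the first set that is not small has $\hat D^->2$. Since the sets are nested, every set that is not small has $\hat\Gamma<0$. Such a set also has $\Gamma<0$. The empty set is a candidate, so the maximizers of both $\hat\Gamma$ and $\Gamma$ are small. The chosen set $E$ therefore has $\Gamma(E)\ge\Gamma(E_J)-14/K$. By (3) and (5),
$$L(\hat f)\le L(h^*)+\frac{C\rho}K\le\tau+\frac1m+C\Big(\rho\sqrt{d/s}+\sqrt{\rho\Lambda/m}\Big).$$
Substituting $\rho=O(\tau+\Lambda/m)$ gives the error bound.

*Costs.* The bound on $\rho$ gives $K=O(k)$. Summing Lemmas 4–6 over the phases gives $O(k\ell)$ calls of length $O(dk^2)$. All calls also have length $O(m)$. We evaluate each returned hypothesis on all $m$ examples. The remaining work in Section 7 consists of $O(k\ell)$ passes over the examples to sample, to compute scores and to update weights, counters and memberships. This gives the training complexity. The output is determined by $O(k\ell)$ hypotheses, each evaluated once per prediction. ∎

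## 6 Intersections of independent votes

Both Start and Cover rely on the following lemma. Its last step follows the moment argument of Rawal and Zhivotovskiy (2026).

**Lemma 7.** Let $\mathcal G$ have VC-dimension at most $d$, and fix $t,\eta\ge0$ and $0<\gamma\le1$. Suppose a randomized procedure maps $n$ independent draws from $P$ to a vote $g$ over $\mathcal G$, and that $P_n(g>t)\le\eta$ with probability at least $1-\delta$. Let $g_1,\dots,g_5$ come from five independent runs. With probability at least $1-6\delta$,
$$P\big(g_i\ge t+\gamma\text{ for all }i\big)\le C\left(\eta+\frac{d+\ln(1/\delta)}{\gamma^2n}\right).$$

*Proof.* For one run, put $V=\{g\ge t+\gamma\}$ if $P_n(g>t)\le\eta$, and $V=\emptyset$ otherwise. Let $q=\lceil\ln(1/\delta)\rceil$ and $\varepsilon=\eta+(d+q)/(\gamma^2n)$. It suffices to show that $P(V_1\cap\dots\cap V_5)\le C\varepsilon$ with probability at least $1-\delta$.

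*One run and a fixed set $E$.* Let $\phi$ be $0$ below $t$, $1$ above $t+\gamma$, and linear in between. Then $P(E\cap V)\le\eta+\Delta$, where
$$\Delta=\sup_g\,(P-P_n)\big(1_E\,\phi(g)\big)\ge0$$
and $g$ ranges over all votes. Apply symmetrization, then Lemma 3(a) to the draws that fall in $E$, then Jensen's inequality. This gives $\mathbb E\Delta\le(C/\gamma)\sqrt{dP(E)/n}$.

Integrating the tail bound of Lemma 3(b), with $v=P(E)$, gives $\|P(E\cap V)\|_q\le C(\sqrt{\varepsilon P(E)}+\varepsilon)$. If $P(E)\le\varepsilon$, we can use $P(E\cap V)\le P(E)$ instead. So in all cases
$$\|P(E\cap V)\|_q\le C\sqrt{\varepsilon P(E)}.\tag{6}$$

*Conditioning.* Let $\mathcal F$ be an event of probability $\pi>0$ concerning one run, and put $p(z)=\Pr[z\in V\mid\mathcal F]$. For $E=\{z:p(z)>u\}$, Hölder's inequality and (6) give
$$uP(E)\le\mathbb E[P(E\cap V)\mid\mathcal F]\le C\pi^{-1/q}\sqrt{\varepsilon P(E)}.$$
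Thus $P(p>u)\le C\varepsilon\pi^{-2/q}u^{-2}$, and
$$P(p^3)=\int_0^13u^2P(p>u)\,du\le C\varepsilon\pi^{-2/q}.\tag{7}$$

*Moments.* Draw $z_1,\dots,z_q$ independently from $P$. Put $\pi_i=\Pr[z_1,\dots,z_i\in V]$, where the probability is over the run, and $\pi_0=1$. Let $a_i=3+2i/q$. Apply (7) with $\mathcal F=\{z_1,\dots,z_{i-1}\in V\}$. Since $\pi_i=\pi_{i-1}p(z_i)$ and $a_i\ge3$, we get
$$\mathbb E_{z_i}\,\pi_i^{a_i}\le C\varepsilon\,\pi_{i-1}^{a_{i-1}}.$$
This also holds when $\pi_{i-1}=0$. Iterating, and using the independence of the five runs,
$$\mathbb E\,P(V_1\cap\dots\cap V_5)^q=\mathbb E\,\pi_q^5\le(C\varepsilon)^q.$$
Markov's inequality finishes the proof. ∎

## 7 Properties of Start, Cover and Fit

### 7.1 Start

Start splits its input into nine blocks of length $n_0=\lfloor n/9\rfloor$. It runs Algorithm 2 on each block and returns the majority of the nine classifiers. Put $\sigma_0=\Lambda/n_0\le1$ and $N=\lceil10^4\log_2(2/(\sigma_0\delta))\rceil=O(\ell)$.

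**Algorithm 2 (Boosting on a block $S$).** Give every example weight $1$. Repeat the following for $N$ rounds, where $W$ is the average weight at the start of the round.

1. If $W\ge\sigma_0$, make a call of length $550d$ on the weights, obtaining $h$.
2. If a call was made and $h$ errs on at most a quarter of the total weight, *keep* $h$ and halve the weight of each example that $h$ classifies correctly.
3. In every other case *double*: replace each weight $w$ by $\min\{1,2w\}$.

Return the majority of the kept hypotheses, or a constant if none was kept.

*Proof of Lemma 4.* Fix a block $S$ and put $\sigma=\max\{\sigma_0,10^5L_S(h^*)\}$. Let $g(x,y)$ be the fraction of kept hypotheses that err on $(x,y)$. We first show that if $\sigma<1$, then with probability at least $1-\delta$ some hypothesis is kept and $g\le3/8$ on all but a $100\sigma$ fraction of $S$.

Call a doubling *bad* if $W\ge\sigma$ in its round. When $W\ge\sigma$, the normalized weighted error of $h^*$ is at most $10^{-5}$. By Markov's inequality, the error of $h^*$ on the drawn sequence exceeds $1/20$ with probability at most $2\cdot10^{-4}$. The same then holds for $h$.

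By Lemma 1 with $\varepsilon=0.4$, the probability that some hypothesis has error at most $1/20$ on the drawn sequence and weighted error above $1/4$ is at most $4(1100e)^de^{-22d}<10^{-5}$. Each round is therefore a bad doubling with conditional probability at most $1/2000$. By a Chernoff bound, with probability at least $1-\delta$ the number $b$ of bad doublings is at most $N/1000$. Assume this from now on.

Let $a$ be the number of kept hypotheses and $r=N-a$ the number of doublings. All weights are powers of two. Consider the largest value of $\log_2(1/w)$ over the block. It grows by at most one when a hypothesis is kept. A doubling lowers it by one unless all weights equal $1$, in which case the doubling is bad. Hence $r\le a+b$, and so $N\le2.01a$.

Keeping a hypothesis multiplies $W$ by a factor in $[1/2,5/8]$, and doubling multiplies it by a factor in $[1,2]$. In particular $W\ge\sigma_0/2$ throughout. Thus $\sigma_0/2\le(5/8)^a2^r$, which gives $r\ge0.67a-N/1000$.

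For example $i$, let $e_i$ count the kept hypotheses that err on it, and let $v_i$ count the doublings that found its weight equal to $1$. Its final weight is $2^{-(a-e_i)+r-v_i}\le1$, so
$$e_i\le a-r+v_i\le0.33a+N/1000+v_i.$$
At a doubling that is not bad, less than a $\sigma$ fraction of the examples have weight $1$. By Markov's inequality, $v_i\le b+N/100$ for all but a $100\sigma$ fraction of the examples. For these, $e_i\le0.33a+0.012N\le3a/8$, as claimed.

Now let $S$ be random. With probability at least $1-\delta$, we have $100\sigma\le\eta:=C(\tau+\Lambda/m)$. We may assume $\eta<1$, since otherwise the lemma is trivial. The function $g$ is a vote over the sets $\{(x,y):h(x)\ne y\}$, which have VC-dimension at most $d$. If $f$ errs on $(x,y)$, then five of the nine votes are at least $1/2$ there. Apply Lemma 7 with $t=3/8$ and $\gamma=1/8$ to each of the $\binom95$ choices of five blocks. ∎

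### 7.2 Cover

Fix $Y$ and $j$, and let $\mathcal A=\{A_h\cap Y:h\in\mathcal H\}$. This family has VC-dimension at most $d$. Let $\mu$ be the distribution of $x$ given that $(x,y)$ is missed, so that $D^+\le\mu$. Put
$$\lambda=10^{-4},\qquad\theta=\frac\lambda j,\qquad M=32\lceil2+\log_2(1/\rho)\rceil,\qquad\delta_j=\frac{\delta j}K,\qquad\Lambda_j=d+\ln\frac1{\delta_j}.$$
Then $M=O(\ell)$ by (2), and $\Lambda_j\le\Lambda K/j$.

A sweep takes the following inputs:

- an empirical distribution $\hat\mu$ of missed examples;
- a measure $\hat\nu$ on fitted examples in $Y$, of mass at most $1/\rho$;
- a penalty measure $\beta$ on the same fitted examples, of mass at most $1024$;
- a set $Y'\subseteq Y$ and a threshold $\theta'\ge\theta$.

It maintains a weight $w$ for each fitted example, initially $1$, and a list of accepted sets, repetitions allowed. The counter $c(x)$ is the number of accepted sets containing $x$, and $u=1_{Y'}(1-1/M)^c$.

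**Algorithm 3 (Sweep).** Repeat the following for $N=\lceil C(M/\theta+\ln(1/\delta_j))\rceil$ rounds.

1. While $\lambda\hat\nu(w)>64$, halve all weights $w$.
2. Make a call of length $\lceil Cd/\theta^2\rceil$ on the measure $u\hat\mu+\lambda w\hat\nu+\beta$. For its answer $h$, let $A=A_h\cap Y$.
3. Compute the score $F(A)=\hat\mu(u1_A)-\lambda\hat\nu(w1_A)-\beta(A)$. If $F(A)\ge\theta'$, accept $A$ and replace $w$ by $\min\{1,2w\}$ on $A$.

Return the accepted sets, and the average $\beta'$ of the measures $\lambda w\hat\nu$ used in the $N$ calls.

By construction, $\beta'\le\lambda\hat\nu$ and $\beta'$ has mass at most $64$.

**Lemma 8.** A sweep always accepts at most $M/\theta'$ sets, and it always ends with $\hat\nu(c>M/8)\le16/\lambda$. With probability at least $1-\delta_j$, the final $u$ satisfies
$$\hat\mu(u1_A)\le2\beta'(A)+\beta(A)+2\theta'\qquad\text{for all }A\in\mathcal A.\tag{8}$$

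*Proof.* Let $A_1,A_2,\dots$ be the accepted sets, and let $u^{(t)},w^{(t)}$ be the values of $u,w$ just before $A_t$ is accepted. Accepting $A_t$ lowers $\hat\mu(u)$ by $\hat\mu(u^{(t)}1_{A_t})/M$. With $u$ the final value, we therefore have
$$\sum_t\Big(\theta'+\lambda\hat\nu(w^{(t)}1_{A_t})+\beta(A_t)\Big)\le\sum_t\hat\mu(u^{(t)}1_{A_t})=M\hat\mu(1_{Y'}-u)\le M.\tag{9}$$
This bounds the number of accepted sets.

The first round makes at most $\log_2(1/\rho)$ halvings and leaves $\lambda\hat\nu(w)\le64$. By (9), acceptances add at most $M$ to this quantity in total. Each halving removes more than $32$. So the total number of halvings is at most $\log_2(1/\rho)+2+M/32\le M/16$.

For a fitted example, let $v$ count the accepted sets that contained it while its weight was $1$. Every other accepted set containing it doubled its weight. The final weight is at most $1$, so $c\le M/16+v$. By (9), $\hat\nu(v)\le M/\lambda$. Markov's inequality gives $\hat\nu(c>M/8)\le16/\lambda$.

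For (8), note that the measure in step 2 has mass $O(1)$, and the mass that a hypothesis $h$ misclassifies is $\hat\mu(u)-F(A_h\cap Y)$. By Lemma 2 with $p=\nu=1$, each call returns a set of score at least $\sup_{\mathcal A}F-\theta'$ with conditional probability at least $1/2$.

Call a round *open* if $\sup_{\mathcal A}F>2\theta'$. An open round accepts a set with conditional probability at least $1/2$, and there are at most $M/\theta$ acceptances. By a Chernoff bound, at most $N/2$ rounds are open, except with probability $\delta_j$.

The function $u$ only decreases. So each round that is not open gives $\hat\mu(u1_A)\le\lambda\hat\nu(w1_A)+\beta(A)+2\theta'$ for all $A\in\mathcal A$, with the final $u$ and that round's $w$. Averaging over these rounds, of which there are at least $N/2$, proves (8). ∎

Let $n_+=\lceil C_2\Lambda_j/\theta^2\rceil$ for a large universal constant $C_2$, and let $n_j=\lceil8n_+/\rho\rceil$.

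**Algorithm 4 (Cover).** Make five independent runs of the following steps, and return the intersection $R$ of the five sets $V$.

1. Take three fresh blocks of length $n_j$. Let $\hat\mu_1$ and $\hat\mu_2$ be the empirical distributions of the first $n_+$ missed examples in the first and second block. If there are too few, end the run with $V=\emptyset$ and counters equal to zero. Let $\hat\nu$ give mass $1/(\rho n_j)$ to each fitted example of the third block that lies in $Y$.
2. Sweep with $\hat\mu_1$, $\hat\nu$, $\beta=0$, $Y'=Y$ and $\theta'=\theta$. Let $c_1$ be the final counter and $\beta_1$ the returned measure. Put $V_1=\{c_1>M/2\}$.
3. Sweep with $\hat\mu_2$, $\hat\nu$, $\beta=16\beta_1$, $Y'=Y\setminus V_1$ and $\theta'=32\theta$. Let $c_2$ be the final counter and $\beta_2$ the returned measure.
4. Put $V=V_1\cup\{c_2>M/2\}$.

*Proof of Lemma 5.* The bounds on examples, calls and hypotheses follow from the parameters and Lemma 8.

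*Part (a).* For one run, define
$$g(x,y)=1\{y=f(x)\}\cdot\frac{\theta\,(c_1(x)+c_2(x))}{2M}.$$
At most $2M/\theta$ sets are accepted, so $g$ is a vote over the sets $\{(x,f(x)):x\in A\}$ with $A\in\mathcal A$. If $g>\theta/8$, then one of the counters exceeds $M/8$. By Lemma 8, this happens on at most a $32\rho/\lambda$ fraction of the third block. On the other hand, $g\ge\theta/4$ at every fitted example in $V$.

Apply Lemma 7 with $P=\mathcal D$ and $t=\gamma=\theta/8$, treating the first two blocks as internal randomness. With probability $1-O(\delta_j)$,
$$\rho D^-(R)\le C\Big(\rho+\frac{\Lambda_j}{\theta^2n_j}\Big)\le C_1\rho.$$

*Part (b).* Assume $D^-(Z)\le1/j$. It suffices to show that one run has $\mu(Z\setminus V)\le1/(10j)$ with probability $1-O(\delta_j)$, because the five runs then give $D^+(Z\setminus R)\le1/(2j)$.

By (2) and Chernoff bounds, except with probability $O(\delta_j)$ there are enough missed examples and $\hat\nu(Z)\le2/j$. Given that there are enough, the chosen missed examples are i.i.d. from $\mu$. We may also assume that (8) holds for both sweeps.

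We need two uniform bounds. Put $x_0=2en_+/\Lambda_j$ and $\xi=12\Lambda_j\ln(x_0)/n_+$. For $C_2$ large enough,
$$\xi\le\theta^{3/2}.\tag{10}$$
For $r\ge0$, consider the sets $U'\setminus U$, where $U$ and $U'$ are unions that together use $r$ members of $\mathcal A$. Their growth function at $2n_+$ is at most $(r+1)x_0^{r\Lambda_j}$. Apply Lemma 1 with $\varepsilon^2=(r+1)\xi$, first to compare $\hat\mu_2$ with $\mu$ and then to compare $\mu$ with $\hat\mu_1$. Summed over $r$, the failure probabilities are $O(\delta_j)$. We obtain, for all $r$ and all such sets,
$$\hat\mu_2(U'\setminus U)\le4\hat\mu_1(U'\setminus U)+3(r+1)\xi.\tag{11}$$
The set $Z'=Z\setminus V_1$ is independent of $\hat\mu_2$. So in the same way, with probability $1-O(\delta_j)$, every union $U$ of any number $r$ of members of $\mathcal A$ satisfies
$$\mu(Z'\setminus U)\le2\hat\mu_2(Z'\setminus U)+(r+1)\xi.\tag{12}$$

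Fix an outcome for which all these bounds hold. For $i=1,2$, let $Mr_i$ be the number of sets accepted in sweep $i$, so that $r_i\le1/\theta$. For the analysis only, retain each accepted set independently with probability $1/M$, and let $U_i$ be the union of the sets retained from sweep $i$. On average $U_i$ uses $r_i$ sets, and
$$\Pr[x\notin U_i]=(1-1/M)^{c_i(x)}=:u_i(x).$$
By Bernoulli's inequality, $u_i(x)\ge1/2$ whenever $c_i(x)\le M/2$.

We first show that the second sweep accepts few sets. Taking expectations in (11) for $U_2\setminus U_1$ gives
$$\hat\mu_2\big(u_1(1-u_2)\big)\le4\hat\mu_1\big(u_1(1-u_2)\big)+3(r_1+r_2+1)\xi.\tag{13}$$
Let $A_t$ range over the sets accepted in the second sweep, and put $b=\frac1M\sum_t\beta_1(A_t)$. Since $1-u_2\le c_2/M$, inequality (8) for the first sweep gives
$$\hat\mu_1\big(u_1(1-u_2)\big)\le\frac1M\sum_t\hat\mu_1(u_11_{A_t})\le2b+2\theta r_2.$$
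Since $u_1\ge1/2$ outside $V_1$, inequality (9) for the second sweep gives
$$\hat\mu_2\big(u_1(1-u_2)\big)\ge\tfrac12\hat\mu_2\big(1_{Y\setminus V_1}(1-u_2)\big)\ge8b+16\theta r_2.$$
Substitute both bounds into (13). The terms in $b$ cancel, leaving
$$8\theta r_2\le3(r_1+r_2+1)\xi\le9\xi/\theta.$$
By (10), $r_2\le2\theta^{-1/2}$, and hence $(r_2+1)\xi\le3\theta$.

Now apply (8) for the second sweep to $Z\in\mathcal A$. Since $\beta_1,\beta_2\le\lambda\hat\nu$ and $\lambda\hat\nu(Z)\le2\theta$,
$$\hat\mu_2(u_21_{Z'})\le2\beta_2(Z)+16\beta_1(Z)+64\theta\le100\theta.$$
Taking expectations in (12) for $U_2$ gives $\mu(u_21_{Z'})\le203\theta$. Finally, $Z\setminus V\subseteq Z'$ and $u_2\ge1/2$ outside $V$. Therefore $\mu(Z\setminus V)\le406\theta\le1/(10j)$. ∎

### 7.3 Fit

Fit gives slightly more weight to fitted examples than to missed ones. The extra weight absorbs the sampling error of large sets, and it costs little on the small set $A^*\cap R$.

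Put $\eta=j^{2/3}/(2K)\le1/2$ and $\kappa=(1+\eta)/(1-\eta)\le3$. Let $\hat D^\pm$ be the empirical versions of $D^\pm$ on the $n$ given examples, restricted to $R$.

**Algorithm 5 (Fit).** Make $\lceil\log_2(2j/\delta)\rceil$ independent calls of length $\lceil CdK^2\rceil$ on $\hat D^++\kappa^2\hat D^-$. Among the resulting sets $A_h\cap R$, return one that maximizes $F=\hat D^+-\kappa\hat D^-$.

*Proof of Lemma 6.* Consider the family consisting of $R$ and all sets $A_h\cap R$. It has VC-dimension at most $d+1$. Say that a measure $\alpha'$ *approximates* $\alpha$ if $|\alpha'(A)-\alpha(A)|\le\eta(\alpha(A)+1/j)$ for all $A$ in this family.

Apply Lemma 2 with $p=(C_1+1)\rho$ and $\nu=\rho/j$. It shows that $\hat D^\pm$ approximate $D^\pm$ with probability $1-O(\delta/j)$, provided that
$$n\ge C\,\frac{K^2\,(d\ln(2j)+\ln(j/\delta))}{\rho\,j^{1/3}}.$$
The right-hand side is $O(K^2\Lambda/\rho)$, so the condition follows from (2). Assume this approximation. In particular, $\hat D^++\kappa^2\hat D^-$ has mass $W=O(1)$.

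For one call, let $Q^+$ and $Q^-$ be the missed and fitted parts of the empirical distribution of its input, multiplied by $W$. Apply Lemma 2 with $p=1$ and $\nu=1/(Cj)$. The required length is $O(dj\ln(2j)/\eta^2)=O(dK^2)$. So with probability at least $1/2$, $Q^+$ approximates $\hat D^+$ and $Q^-$ approximates $\kappa^2\hat D^-$. With probability at least $1-\delta/j$, this happens in some call. Fix such a call.

Since $(1-\eta)\kappa=1+\eta$, every set $A$ in the family satisfies
$$Q^+(A)-Q^-(A)\le(1+\eta)F(A)+\frac{2\eta}j,\qquad F(A)\le(1+\eta)\Gamma(A)+\frac{4\eta}j.\tag{14}$$
For $Z=A^*\cap R$, we have $D^\pm(Z)\le1/j$. Together with $\kappa^2=1+O(\eta)$, the approximations give
$$Q^+(Z)-Q^-(Z)\ge\Gamma(Z)-O(\eta/j).$$
The set $A$ returned by the fixed call maximizes $Q^+-Q^-$ among the sets $A_h\cap R$, and $F(B)\ge F(A)$. By (14),
$$(1+\eta)^2\,\Gamma(B)\ge\Gamma(Z)-O(\eta/j).$$
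Since $|\Gamma(Z)|\le1/j$, this gives $\Gamma(B)\ge\Gamma(Z)-O(\eta/j)$. Finally, $\eta/j=1/(2Kj^{1/3})$. ∎

## 8 Optimality of the tradeoff

A *black-box learner* receives a finite domain $\mathcal X$, the parameters $d,s,\delta,\tau$, and $m$ examples. It is not given $\mathcal H$. It may make $Q$ adaptive ERM calls on arbitrary labelled sequences of length at most $s$, and it sees each answer on all of $\mathcal X$. It may randomize, use unlimited computation, and output any classifier. Algorithm 1 and Høgsgaard's learner are both of this kind.

**Theorem 4.** Fix positive integers $d,s,Q,m$ and a black-box learner.

- (a) Let $d$ exceed a universal constant, let $d\le s$, let $s,Q,\ln m\le e^{d/10}$, and let $0<\tau\le1/4$. There are a class of VC-dimension at most $d$, an ERM, and a distribution with best error $\tau$, such that with probability at least $1/2$ the learner has error at least $\tau+\frac\tau8\sqrt{d/s}$.
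- (b) Let $0<\tau\le1/(4s)$. There are a class of VC-dimension at most $1$, an ERM, and a distribution with best error at most $\tau$, such that with probability at least $1/2$ the learner has error at least $\tau+\tau/(24Q)$.

In both parts we construct a random instance. Averaging then gives a fixed one.

*Proof of (a).* Put $\alpha=\frac18\sqrt{d/s}$, $N=10^4m^2$ and $\mathcal X=\{0,1,\dots,N\}$. By a *random function* we mean one that equals $1$ at $0$ and has independent uniform signs elsewhere. Let $\mathcal H$ consist of a random function $h^*$ and $2^{d-1}$ further independent random functions, called *decoys*. Then $|\mathcal H|\le2^d$, so the VC-dimension is at most $d$. The ERM breaks ties by a fixed order in which $h^*$ comes last.

Let $b=\tau/(1/2-\alpha)\in[2\tau,2/3]$. With probability $1-b$, an example is $(0,1)$. Otherwise $x$ is uniform on $\{1,\dots,N\}$, and $y=h^*(x)$ with probability $1/2+\alpha$. Then $h^*$ is a Bayes classifier and $L(h^*)=\tau$.

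For a labelled sequence $T$, let $t(T)$ be the least integer such that a random function makes at most $t(T)$ mistakes on $T$ with probability at least $2^{-d/2}$. The probability that, for some $T$ of length at most $s$, all decoys make more than $t(T)$ mistakes is at most
$$(2N+3)^s\exp(-2^{d/2-1})\le\exp\big(12e^{d/5}-2^{d/2-1}\big).$$
The probability that the sample repeats a nonzero point is at most $10^{-4}$. Exclude both events.

Run the learner with the ERM of the decoys alone. Condition on the decoys, the sample and the learner's randomness. This fixes the calls $T_1,\dots,T_Q$ and the output $\hat f$. The values of $h^*$ at nonzero points are then independent. They are uniform outside the sample, and have probabilities $1/2\pm\alpha$ on it.

On the at most $s$ points of $T_i$, the likelihood ratio of $h^*$ against a random function has second moment at most $(1+4\alpha^2)^s\le e^{d/16}$. By Cauchy–Schwarz and the minimality of $t(T_i)$,
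$$\Pr[h^*\text{ makes fewer than }t(T_i)\text{ mistakes on }T_i]\le\sqrt{2^{-d/2}e^{d/16}}\le e^{-d/8}.$$
So, except with probability $Qe^{-d/8}\le e^{-d/40}$, the true ERM gives the same answers and the true run also outputs $\hat f$.

By Hoeffding's inequality, $\hat f$ differs from $h^*$ on at least $N/3$ nonzero points with probability at least $0.99$. In that case $L(\hat f)\ge\tau+2\alpha b/3\ge\tau+\alpha\tau$. For large $d$, the failure probabilities sum to less than $1/2$. ∎

*Proof of (b).* Put $G=8Q$ and $p=\tau/(G-2/3)$, so that $Gp\le3/(11s)$. Let $\mathcal X=\{1,\dots,N\}$ with $N$ large. Independently, each point joins group $i$ with probability $2p$ for $i=1,\dots,G$, and otherwise joins no group. Points in groups receive independent uniform labels, and all other points receive the label $-1$. The distribution is uniform on these $N$ labelled points.

Let $g_i$ equal $1$ exactly on group $i$. Choose $i^*$ uniformly, and obtain $\mathcal H$ from $\{g_1,\dots,g_G\}$ by replacing $g_{i^*}$ with the function $h^*$ that equals $1$ exactly on the positively labelled points of group $i^*$. The sets on which these functions equal $1$ are disjoint, so the VC-dimension is at most one. The ERM breaks ties by index.

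Consider first the run with the ERM of $\{g_1,\dots,g_G\}$. It is independent of $i^*$. Say that $i$ is *touched* if $g_i$ is returned, or if some call contains a point of group $i$ whose true label is $-1$. If $i^*$ is not touched, the true run coincides with this one.

To count the touched indices, condition on all labels, the sample and the learner's randomness. Reveal the group of a point when it first appears in a call, and reveal all of group $i$ when $g_i$ is returned. This information determines the run. A newly queried point with true label $-1$, outside the returned groups, lies in some group with conditional probability at most $Gp/(1-2Gp)\le1/s$. The expected number of touched indices is thus at most $Q+Qs/s=2Q$. So $i^*$ is touched with probability at most $1/4$.

Now condition instead on the groups, the sample and the learner's randomness. This fixes the output of the run just considered, while the labels of unsampled points in groups remain independent and uniform. As $N\to\infty$, the error of this output is at least $(G-1/3)p$ with probability tending to one. Meanwhile $L(h^*)$ tends in probability to $(G-1)p<\tau$.

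For large $N$, therefore, with probability at least $1/2$ we have both $L(h^*)\le\tau$ and a true run with error at least $(G-1/3)p\ge\tau(1+1/(24Q))$. ∎
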